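\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\title{Statistical Error of Underdamped Langevin Integrators for Metastable Potentials:\\ Bias Bounds from a Higher Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for unadjusted Langevin integrators usually multiply the discretization error by a power of the relaxation time, which is exponentially large for a potential with several deep wells. We show that the number of slow modes can take the place of the relaxation time. Consider a dissipative potential with bounded second and third derivatives, a fixed damping rate, a bounded Lipschitz test function, and an integrator of strong order $p$ in all moments. For every $K\ge1$, the mean square error of the time average over $N$ steps of size $h$ is
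$$\widetilde{\mathcal O}\Big(\frac{K^2}{\lambda_K}h^{2p}+\frac1{\lambda_1Nh}\Big).$$
Here $\lambda_K$ is the $K$-th nonzero eigenvalue of the overdamped generator, capped at $1$. The hidden factor is polynomial in the dimension, in the size parameters of the problem and in $\log\frac1h$. The result covers the Euler--Maruyama and UBU integrators, and their stochastic gradient versions under subexponential gradient noise. For a mixture of $K$ Gaussians with a common isotropic covariance, the bias is therefore polynomial in the separation of the wells. The power of $K$ is optimal for the class of integrators considered.
\end{abstract}

\noindent\textbf{Keywords} underdamped Langevin dynamics, metastability, discrete Poisson equation, higher spectral gap, statistical error\\[6pt]
\textbf{MSC2020} 60H35, 65C30, 37M05

\section{Introduction}\label{sec:1}

In molecular dynamics and in Bayesian statistics, averages with respect to the Boltzmann distribution $\pi(x,v)\propto e^{-U(x)-|v|^2/2}$ on $\R^{2d}$ are commonly computed by discretizing the underdamped Langevin dynamics
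\begin{equation}\label{ULD}
\d x_t=v_t\,\d t,\qquad \d v_t=-\big(\nabla U(x_t)+\gamma v_t\big)\d t+\sqrt{2\gamma}\,\d B_t .
\end{equation}
An integrator with time step $h$ produces states $Z_n=(X_n,V_n)$. For a test function $f$, the error of the time average is
$$e(N,h)=\frac1N\sum_{n=0}^{N-1}f(Z_n)-\pi(f),$$
and $\E[e^2(N,h)]$ is called the \emph{statistical error}.

Ye and Zhou \cite{YZ} estimated this quantity with a discrete Poisson equation. For strong order $p$ and large $\gamma$, they obtained $C(h^{2p}+\frac1{Nh})$ when $U$ is strongly convex, and $C(h^{2p-1}+\frac1{Nh})$ when $U$ is strongly convex outside a ball. They left open how $C$ depends on the problem.

When $U$ has several wells, this dependence decides whether the bound is of any use. The proof multiplies the local error by the gradient of the Poisson solution, whose maximum grows exponentially with the height of the barriers. Read literally, the bound asks for an exponentially small time step. Practitioners choose the time step from the fastest vibration, and pay no attention to the barriers.

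A long run is clearly needed to visit all the wells. Is a small time step needed too? An unadjusted integrator violates detailed balance, so its errors could accumulate over the long run and give the wells the wrong weights. We prove that they do not, provided that the number of slow modes is moderate.

Let $0<\lambda_1\le\lambda_2\le\cdots$ be the nonzero eigenvalues of $-\Delta+\nabla U\cdot\nabla$, capped at $1$. For a potential with $K$ deep wells, typically $\lambda_1,\dots,\lambda_{K-1}$ are exponentially small, while $\lambda_K$ describes the fast relaxation inside a well. We assume that $U$ is dissipative with bounded second and third derivatives, that $f$ is bounded and Lipschitz, and that $\gamma>0$ is fixed. One parameter $D$ bounds the dimension, the constants in the assumptions and the initial state. Put $\Lambda=D+\log\frac1h$. Our results are stated in full in Sections~\ref{sec:5} to \ref{sec:7}, and read informally as follows.\\[6pt]
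\textbf{Theorem~\ref{thm:main}.} If the integrator has strong order $p$ in the sense of Definition~\ref{def:order}, then for every $K\ge1$,
$$\E[e^2(N,h)]\le\Lambda^a\Big(\frac{K^2}{\lambda_K}h^{2p}+\frac1{\lambda_1Nh}\Big),$$
where $a$ depends only on $\gamma$ and the integrator. One can take $p=1$ for Euler--Maruyama and $p=2$ for UBU.\\[6pt]
\textbf{Theorem~\ref{thm:SG}.} The same bound holds with $p=1$ for their stochastic gradient versions, if the gradient noise is unbiased and subexponential, with at most linear growth.\\[6pt]
\textbf{Theorem~\ref{thm:sharp}.} For the class of integrators of strong order $p$, the factor $K^2$ cannot be replaced by $K^{2-\eta}$ for any $\eta>0$.\\[6pt]
Thus the small eigenvalue $\lambda_1$ determines only the length of the run. Up to powers of $\Lambda$, a root mean square error $\epsilon$ costs
$$\frac1{\lambda_1\epsilon^2}\Big(\frac K{\epsilon\sqrt{\lambda_K}}\Big)^{1/p}$$
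steps, which is linear in the relaxation time $1/\lambda_1$. For Gaussian mixtures, and for Morse potentials at low temperature, the bias constant is polynomial in the separation and in the inverse temperature, respectively.

We now review the existing approaches to the bias. The first uses contraction of a coupling; see \cite{SZ} for convex and \cite{SW} for nonconvex potentials. The second uses a Poisson equation or derivative estimates for the semigroup \cite{MST,YZ,LYZ}, with recent advances in \cite{YZh,YWLK}. The third uses relative entropy and a logarithmic Sobolev inequality \cite{VW,CDMS}. To our knowledge, for general nonconvex potentials all three pass through a global convergence rate, and their bias constants grow like a power of the relaxation time. The case $K=1$ of our bound has this form.

Two other lines of work avoid the global rate. Fisher information bounds \cite{BCESZ} need no mixing, but they do not control the weights of well separated modes. Koehler, Lee and Vuong \cite{KLV} use the gap $\lambda_K$ to analyze runs initialized from samples of the target. There the weights are supplied by the samples, and the run is short. Here the integrator has to find the weights by itself, over an arbitrarily long run.

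Our result has a counterpart for finite Markov chains. O'Cinneide \cite{OC} showed that relative errors in the transition probabilities are amplified in the stationary law by at most a multiple of the number of states, however slow the chain; see also \cite{TVW}. We assume no reduction to finitely many states, and obtain the effective number of states from the spectrum. To do so we cut the range of the Poisson solution into intervals and count them with $\lambda_K$. This is inspired by the treatment of eigenfunctions in the improved Cheeger inequality of Kwok, Lau, Lee, Oveis Gharan and Trevisan \cite{KLLOT}. We also use the discrete Poisson equation of \cite{YZ}, the steering argument of Guillin and Wang \cite{GW}, the idea of absorbing numerical errors into a shifted process as in \cite{AC}, and a Gaussian convolution inequality of the kind used by Paulin and Whalley \cite{PW}. The new ingredient is an $L^1$ estimate for the volatility of the Poisson solution along a perturbed trajectory, proved in Section~\ref{sec:5}.

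The results have limitations. The exponent $a$ is not optimized, and its dependence on $\gamma$ is not tracked. For glassy landscapes with exponentially many slow modes, the bound remains exponentially large. The lower bound uses a specially built integrator with a force error of size $h^p$; we do not claim it for Euler--Maruyama or UBU.

Section~\ref{sec:2} gives the assumptions and the idea of the proof. Section~\ref{sec:3} treats the integrators and Section~\ref{sec:4} the exact semigroup. Sections~\ref{sec:5} and \ref{sec:6} estimate the statistical error with deterministic and stochastic gradients. Section~\ref{sec:7} contains the examples and the lower bound.

\section{Setup and main ideas}\label{sec:2}

\subsection{Notations}
We write $z=(x,v)$ and $\bar f=f-\pi(f)$. The semigroup of \eqref{ULD} is $P_t$ and its generator is $\mathcal L$. For $0<h\le1$, set
$$n_h=\lceil1/h\rceil,\qquad \tau=n_hh\in[1,2],\qquad P=P_\tau .$$
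A \emph{block} consists of $n_h$ consecutive steps. The $L^q$ norm of a random variable is $\|\cdot\|_q$, and the norm of $L^2(\pi)$ is $\|\cdot\|_\pi$. Derivative tensors are measured in the operator norm.

Let $\mu\propto e^{-U}$ be the position marginal of $\pi$. We define
\begin{equation}\label{lambda}
\lambda_K=\min\bigg\{1,\ \inf_{\substack{S\subset H^1(\mu)\\ \dim S=K+1}}\ \sup_{0\ne g\in S}\frac{\mu(|\nabla g|^2)}{\mu(g^2)}\bigg\}.
\end{equation}
The constants $C,c>0$ may change from line to line. They depend only on $\gamma$ and, when an integrator is involved, on the numbers $p,a_0$ of Definition~\ref{def:order}. In particular they do not depend on $U,d,D,K,h$ or $N$.

\subsection{Assumptions}
Fix $D\ge\max\{d,2\}$.\\[6pt]
\textbf{A1~~}$U\in C^\infty(\R^d)$, and for all $x$,
$$\|\nabla^2U(x)\|\le1,\qquad\|\nabla^3U(x)\|\le D,\qquad|\nabla U(0)|\le D,\qquad x\cdot\nabla U(x)\ge\frac{|x|^2}D-D .$$
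\textbf{A2~~}The test function $f:\R^{2d}\to[-1,1]$ is $1$-Lipschitz.\\[6pt]
\textbf{A3~~}The stochastic gradient satisfies $\E^\omega[b(x,\omega)]=\nabla U(x)$, and for all $x$ and $q\ge2$,
$$\|b(x,\cdot)-\nabla U(x)\|_q\le qD(1+|x|).$$
The bound on the Hessian is a choice of units, obtained by rescaling space and time. No convexity is assumed. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:spec}
Assume \textbf{A1}. Then $\lambda_1\ge e^{-CD^2}$. Every $(K+1)$-dimensional subspace of $H^1(\pi)$ contains some $g\ne0$ with $\pi(|\nabla g|^2)\ge\lambda_K\|g\|_\pi^2$. In particular, $\pi$ satisfies the Poincar\'e inequality with constant $1/\lambda_1$.
\end{lemma}

\subsection{Main idea of the statistical error estimate}
\begin{enumerate}
\item The numerical solution stays close to an exact solution of \eqref{ULD} with an additional adapted force of size $\varepsilon\approx h^p$.
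\item Along this solution, the discrete Poisson solution $\phi_h$ is a one-dimensional semimartingale with some volatility $\sigma_t$. The force changes the time integral of $f$ by at most $\varepsilon\int|\sigma_t|\d t$. The volatility can be exponentially large, but we only need its time average.
\item For any interval $I$, the quadratic variation accumulated while $\phi_h\in I$ is $\mathcal O(|I|)$ per unit time. If $\phi_h$ leaves the neighborhood of $I$ quickly, then the fraction of time spent in $I$ is $\mathcal O(1/|I|)$. By the Cauchy--Schwarz inequality, the contribution of such an interval to the average of $|\sigma_t|$ does not depend on $|I|$.
\item At most $K$ disjoint sets can hold the process for much longer than $1/\lambda_K$. Hence the exponentially long range of $\phi_h$ can be cut into about $K\log\frac1{\lambda_1}$ intervals, each of which is either short or left quickly.
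\end{enumerate}

\section{Numerical integrator and stability}\label{sec:3}

An integrator is a family of Markov kernels on $\R^{2d}$ indexed by $h$. We state its order over one block, and in all moments.

\begin{definition}\label{def:order}
An integrator has \emph{strong order $p\ge1$} if there is $a_0\ge1$ with the following property. For every $q\ge2$ and $h\le(qD)^{-a_0}$, the numerical and exact solutions started at $z$ can be coupled, measurably in $z$, so that
\begin{equation}\label{order}
\Big\|\max_{n\le n_h}|Z_n-z_{nh}|\Big\|_q\le(qD)^{a_0}\min\big\{h^{1/2}(1+|z|),\ h^p(1+|z|)^{a_0}\big\}.
\end{equation}
\end{definition}

The first bound in \eqref{order} gives stability and the second gives accuracy. We consider two standard schemes. The Euler--Maruyama integrator (EM) is
$$X_{n+1}=X_n+hV_n,\qquad V_{n+1}=V_n-h\nabla U(X_n)-\gamma hV_n+\sqrt{2\gamma h}\,\xi_n,$$
with independent standard Gaussian vectors $\xi_n$. The UBU integrator \cite{SZ} solves \eqref{ULD} with $U=0$ exactly for time $h/2$, reaching a position $Y_n$. It then subtracts $h\nabla U(Y_n)$ from the velocity, and solves \eqref{ULD} with $U=0$ for another time $h/2$.

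\begin{lemma}\label{lem:order}
Assume \textbf{A1}. Then EM has strong order $1$ and UBU has strong order $2$, with $a_0$ depending only on $\gamma$.
\end{lemma}

\begin{lemma}\label{lem:moment}
Assume \textbf{A1} and let $q\ge2$. Then $\pi(|z|^q)^{1/q}\le CqD$, and the exact solution started at $z$ satisfies $\|\sup_{t\le2}|z_t|\|_q\le C(|z|+qD)$. If the integrator has strong order $p$ and $h\le(qD)^{-C}$, then for all $k\ge0$,
$$\|Z_{kn_h}\|_q\le C(1-c/D)^k|Z_0|+CqD^2 .$$
\end{lemma}

Both lemmas are proved in the Appendix. To convert numerical errors into forces, we introduce the forced dynamics
\begin{equation}\label{forced}
\d\hat x_t=\hat v_t\,\d t,\qquad\d\hat v_t=-\big(\nabla U(\hat x_t)+\gamma\hat v_t\big)\d t+\sqrt{2\gamma}\,(\d B_t+u_t\,\d t).
\end{equation}
Here $B$ is a Brownian motion for a filtration $(\mathcal F_t)$, and $u$ is progressively measurable. The following construction is that of \cite{GW}.

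\begin{lemma}\label{lem:steer}
Assume \textbf{A1}. Let $z_t$ solve \eqref{ULD}, and let $\delta=(\delta_x,\delta_v)$ be $\mathcal F_0$-measurable. There is a solution of \eqref{forced} on $[0,\tau]$ with
$$\hat z_0=z_0+\delta,\qquad\hat z_\tau=z_\tau,\qquad|\hat z_t-z_t|+|u_t|\le C|\delta| .$$
\end{lemma}
\begin{proof}
Let $\alpha$ be the cubic polynomial with $\alpha(0)=\delta_x$, $\alpha'(0)=\delta_v$ and $\alpha(\tau)=\alpha'(\tau)=0$. Take $\hat z_t=z_t+(\alpha(t),\alpha'(t))$ and
$\sqrt{2\gamma}\,u_t=\alpha''+\gamma\alpha'+\nabla U(x_t+\alpha)-\nabla U(x_t)$.
\end{proof}

\section{Estimate of the Kolmogorov equation}\label{sec:4}

\subsection{Regularization and relaxation}
For $g\in L^2(\pi)$, define
\begin{equation}\label{form}
\mathcal E(g)=\|g\|_\pi^2-\|Pg\|_\pi^2=\frac12\iiint\big(g(y)-g(y')\big)^2P(z,\d y)P(z,\d y')\,\pi(\d z).
\end{equation}

\begin{lemma}\label{lem:reg}
Assume \textbf{A1}. For $g\in L^2(\pi)$, $z\in\R^{2d}$ and $t\ge0$,
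\begin{equation}\label{reg}
\pi(|\nabla Pg|^2)\le C\mathcal E(g),\qquad|Pg(z)|\le e^{C(D^2+|z|^2)}\|g\|_\pi .
\end{equation}
If $|f|\le1$, then
\begin{equation}\label{decay}
|P_t\bar f(z)|\le\min\big\{2,\ e^{C(D^2+|z|^2)-c\lambda_1t}\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $g$ be bounded. Lemma~\ref{lem:steer} and Girsanov's theorem give $Pg(z+\delta)=\E^z[L\,g(z_\tau)]$, where $\E L=1$ and $\E L^2\le e^{C|\delta|^2}$. Hence
$$|Pg(z+\delta)-Pg(z)|^2\le(e^{C|\delta|^2}-1)\big(Pg^2-(Pg)^2\big)(z),\qquad|Pg(z+\delta)|^2\le e^{C|\delta|^2}Pg^2(z).$$
In the first inequality, divide by $|\delta|^2$, let $\delta\to0$ and integrate against $\pi$. In the second, fix $z+\delta$ and integrate $z$ over a centered ball of radius $CD$, which has $\pi$-measure at least $\frac12$ by Lemma~\ref{lem:moment}. This proves \eqref{reg} for bounded $g$, and the general case follows by approximation.

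If $\pi(g)=0$, then Lemma~\ref{lem:spec} gives $\lambda_1\|Pg\|_\pi^2\le C\mathcal E(g)$. Therefore $\|Pg\|_\pi\le e^{-c\lambda_1}\|g\|_\pi$. Together with the second bound in \eqref{reg}, this gives \eqref{decay}.
\end{proof}

\subsection{Counting the slow sets}
Fix $K\ge1$ and $R\ge D$. Let $J=\lceil C_*R^2/\lambda_K\rceil$, where $C_*$ is a large constant. A Borel set $A\subset\R^{2d}$ is called \emph{slow} if
$$\sup_{|z|\le R}\mathbb P^z\big(z_{j\tau}\in A\text{ for }j=1,\dots,J\big)>\frac14 ,$$
and \emph{fast} otherwise.

\begin{lemma}\label{lem:slow}
Assume \textbf{A1}. If $C_*$ is large enough, depending only on $\gamma$, there are no $K+1$ pairwise disjoint slow sets.
\end{lemma}
\begin{proof}
Let $A_0,\dots,A_K$ be disjoint. Put $\eta=c\lambda_K\le\frac14$, with $c$ small. We claim that for some $i$, the operator $g\mapsto P(\one_{A_i}g)$ has squared norm at most $1-\eta$ on $L^2(\pi)$.

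Otherwise there are $g_i$ vanishing outside $A_i$ with $\|g_i\|_\pi=1$ and $\mathcal E(g_i)<\eta$. Let $g=\sum_i\beta_ig_i\ne0$. For given $y,y'$, at most two of the differences $g_i(y)-g_i(y')$ are nonzero. So \eqref{form} gives
$$\mathcal E(g)\le2\sum_i\beta_i^2\mathcal E(g_i)<2\eta\|g\|_\pi^2 .$$
It follows that $\|Pg\|_\pi^2\ge\frac12\|g\|_\pi^2$, so the functions $Pg$ form a space of dimension $K+1$. By \eqref{reg}, they satisfy $\pi(|\nabla Pg|^2)<4C\eta\|Pg\|_\pi^2$. For small $c$ this contradicts Lemma~\ref{lem:spec}, which proves the claim.

For this $i$ and $|z|\le R$, the second bound in \eqref{reg} gives
$$\mathbb P^z(z_{j\tau}\in A_i\text{ for }j=1,\dots,J)=\big((P\one_{A_i})^J1\big)(z)\le e^{CR^2}(1-\eta)^{(J-1)/2}\le\tfrac14 .$$
Thus $A_i$ is fast.
\end{proof}

\section{Analysis of statistical error with deterministic gradients}\label{sec:5}

\subsection{The discrete Poisson solution along a forced trajectory}
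Let $f$ be continuous with $|f|\le1$. Following \cite{YZ}, define
$$\phi_h=h\sum_{n\ge0}P_{nh}\bar f,\qquad\text{so that}\qquad\phi_h-P_h\phi_h=h\bar f .$$
By \eqref{decay}, the series converges locally uniformly, and
\begin{equation}\label{range}
|P_s\phi_h(z)|\le C(D^2+|z|^2)/\lambda_1,\qquad0\le s\le h .
\end{equation}
The following theorem is the core of the paper. The force in it need not be a gradient, and may depend on the entire past.

\begin{theorem}\label{thm:force}
Assume \textbf{A1}, and let $f$ be continuous with $|f|\le1$. Let $\hat z$ solve \eqref{forced} with $|u_t|\le\varepsilon$ for all $t$. For $R\ge D$, let $\zeta=\inf\{t:|\hat z_t|\ge R\}$. Then for all $K,N\ge1$ and $0<h\le1$, the average $\hat e=\frac1N\sum_{n<N}\bar f(\hat z_{nh})$ satisfies
$$\E\big[\hat e^{\,2}\one_{\{\zeta>Nh\}}\big]\le C\Big(\frac{K^2R^2}{\lambda_K}\log^2\Big(\frac R{\lambda_1}\Big)\varepsilon^2+\frac{R^2}{\lambda_1Nh}\Big).$$
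\end{theorem}

\begin{proof}
Conditioning on $\mathcal F_0$, we may assume $|\hat z_0|<R$. Write $T=Nh$ and $S=T\wedge\zeta$.

\emph{Step 1. Representation of the time average.} For $nh\le t\le(n+1)h$, put $s=(n+1)h-t$ and
$$G_t=P_s\phi_h(\hat z_t)+s\bar f(\hat z_{nh}).$$
By the discrete Poisson equation, $G$ is continuous and $G_{nh}=\phi_h(\hat z_{nh})$. By hypoellipticity, $P_s\phi_h(z)$ is smooth in $(s,z)$ for $s>0$. It\^o's formula gives
\begin{equation}\label{dG}
\d G_t=-\bar f(\hat z_{nh})\,\d t+\sigma_t\cdot(\d B_t+u_t\,\d t),\qquad\sigma_t=\sqrt{2\gamma}\,\nabla_vP_s\phi_h(\hat z_t).
\end{equation}
The stochastic integral is well defined up to the end of each step. Indeed, under the equivalent measure that makes $B+\int u\,\d t$ a Brownian motion, $P_s\phi_h(\hat z_t)$ is a square integrable martingale on that step.

By \eqref{range}, there is a power of two $\rho$ with $1\le\rho\le CR^2/\lambda_1$ such that $|G_t|<\rho$ on $[0,S]$. With $J$ as in Lemma~\ref{lem:slow}, set
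$$A=7\sqrt J\,\big(1+3K\log_2(2\rho)\big).$$
It suffices to bound the expectation by $C(\varepsilon^2A^2+\rho/T)$. Since $|\hat e|\le2$, we may assume that
\begin{equation}\label{small}
\varepsilon A\le\tfrac12,\qquad T\ge\rho .
\end{equation}

\emph{Step 2. Quadratic variation in an interval.} Define
$$\mathcal V=\E\int_0^S|\sigma_t|\,\d t,\qquad M=2\rho+2T+\varepsilon\mathcal V .$$
For a bounded interval $H$, choose $\Psi$ with $\Psi''=\one_H$ and $|\Psi'|\le|H|/2$. Applying It\^o's formula to $\Psi(G_t)$ gives
\begin{equation}\label{QV}
\E\int_0^S|\sigma_t|^2\one_{\{G_t\in H\}}\d t\le|H|\,M .
\end{equation}
To justify this, first take $H=[-\rho,\rho)$ and also stop when $\int|\sigma|^2$ reaches a given level. The expectation $Q$ of the stopped integral satisfies $Q\le2\rho(2\rho+2T+\varepsilon\sqrt{TQ})$, so it is bounded independently of the level. Hence $\E\int_0^S|\sigma|^2\d t$ and $\mathcal V$ are finite.

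\emph{Step 3. Partition of the range.} For a half-open interval $I$, let $I^*$ be the union of $I$ and its two adjacent translates. Call $I$ slow or fast according to whether the set $\{\phi_h\in I^*\}$ is slow or fast. Start from $[-\rho,\rho)$, and repeatedly bisect every slow interval of length greater than $1$.

Consider the dyadic intervals of a given length. Those whose indices agree modulo $3$ have disjoint triples $I^*$. By Lemma~\ref{lem:slow}, at most $3K$ intervals of each length are slow. The final partition $\mathcal I$ therefore has at most $1+3K\log_2(2\rho)$ members. Each member is fast or has length $1$.

\emph{Step 4. Time spent in a fast interval.} Let $I\in\mathcal I$ be fast, with length $\ell$. A \emph{sojourn} begins when $G$ is in the closure of $I$. It is \emph{completed} when $G$ next leaves the interior of $I^*$. Consider the successive sojourns, stopped at time $S$. They cover all the time in $[0,S]$ that $G$ spends in $I$.

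Suppose a sojourn is still running at a grid time $t_0\in h\mathbb N$, so that $|\hat z_{t_0}|\le R$. Given $\mathcal F_{t_0}$, compare the law of $\hat z$ on $[t_0,t_0+J\tau]$ with that of the exact solution from $\hat z_{t_0}$. By Girsanov's theorem, their relative entropy is at most $\varepsilon^2J$, which is at most $\frac1{196}$ by \eqref{small}. By Pinsker's inequality, the total variation distance is less than $\frac14$.

The times $t_0+j\tau$ are grid times, at which $G=\phi_h(\hat z)$. Since $I$ is fast, the sojourn is over by time $t_0+J\tau$ with conditional probability at least $\frac12$. Consequently, the conditional expected duration of each sojourn is at most $h+2J\tau\le5J$.

Next we count the sojourns. During a sojourn $[t',t'']$ we have $|G_t-G_{t'}|\le2\ell$. Apply It\^o's formula to $(G_t-G_{t'})^2$, sum over the sojourns, and use \eqref{QV} with $H=I^*$. This gives
$$\E\sum(G_{t''}-G_{t'})^2\le3\ell M+4\ell(2T+\varepsilon\mathcal V)\le7\ell M .$$
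A completed sojourn contributes at least $\ell^2$ to the sum, and at most one sojourn is not completed. Since $\ell\le2\rho\le M$, the expected number of sojourns is at most $8M/\ell$. Hence
\begin{equation}\label{time}
\E\int_0^S\one_{\{G_t\in I\}}\d t\le\frac{40JM}\ell .
\end{equation}
If $\ell=1$, then \eqref{time} holds whether or not $I$ is fast, because $T\le M$.

\emph{Step 5. The $L^1$ estimate.} By \eqref{QV}, \eqref{time} and the Cauchy--Schwarz inequality, every $I\in\mathcal I$ satisfies
$$\E\int_0^S|\sigma_t|\one_{\{G_t\in I\}}\d t\le\Big(\ell M\cdot\frac{40JM}\ell\Big)^{1/2}\le7\sqrt J\,M .$$
Summing over $\mathcal I$ gives $\mathcal V\le AM=A(2\rho+2T)+\varepsilon A\mathcal V$. By \eqref{small},
\begin{equation}\label{L1}
\mathcal V\le8AT,\qquad M\le8T .
\end{equation}
Steps 2 to 5 apply without change to the interval $[t,S]$, conditionally on $\mathcal F_t$, on the event $\{t<S\}$. Thus $\E[\int_t^S|\sigma|\mid\mathcal F_t]\le8AT$ on this event, and
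$$\E\Big(\int_0^S|\sigma_t|\d t\Big)^2=2\,\E\int_0^S|\sigma_t|\int_t^S|\sigma_{t'}|\,\d t'\,\d t\le2(8AT)^2 .$$

\emph{Step 6. Conclusion.} On $\{\zeta>T\}$, integrating \eqref{dG} gives
$$T\hat e=G_0-G_S+\int_0^S\sigma_t\cdot\d B_t+\int_0^S\sigma_t\cdot u_t\,\d t .$$
The boundary term is at most $2\rho$. By \eqref{QV} and \eqref{L1}, the stochastic integral has second moment at most $16\rho T$. The last term has second moment at most $128\varepsilon^2A^2T^2$. Dividing by $T^2$ and using $\rho\le T$ completes the proof.
\end{proof}

\subsection{Statistical error of numerical integrators}

\begin{theorem}\label{thm:main}
Assume \textbf{A1}, \textbf{A2}. Let the integrator have strong order $p$, and put $\Lambda=D+\log\frac1h$. There is $a>0$, depending only on $\gamma,p,a_0$, such that for all $K,N\ge1$, $0<h\le1$ and $|Z_0|\le D$,
\begin{equation}\label{main}
\E[e^2(N,h)]\le\Lambda^a\Big(\frac{K^2}{\lambda_K}h^{2p}+\frac1{\lambda_1Nh}\Big).
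\end{equation}
Moreover, every invariant probability measure $\pi_h$ of the integrator satisfies
\begin{equation}\label{bias}
|\pi_h(f)-\pi(f)|\le\Lambda^{a/2}\frac K{\sqrt{\lambda_K}}\,h^p .
\end{equation}
\end{theorem}

\begin{proof}
Since $\Lambda\ge2$, constants can be absorbed into powers of $\Lambda$. Both claims are trivial if $\Lambda^ah^{2p}\ge4$. By taking $a$ large, we may therefore assume that $h$ is smaller than any prescribed negative power of $\Lambda$.

Let $T_*=h^{-2p}/\lambda_1$. By Lemma~\ref{lem:spec}, $T_*\le e^{C\Lambda^2}$. Let $q=C_1\Lambda^2$, with a large constant $C_1$. Lemma~\ref{lem:moment} gives
\begin{equation}\label{mom}
\sup_k\|Z_{kn_h}\|_{a_0q}\le\Lambda^C .
\end{equation}

\emph{Step 1. A shadow trajectory.} Construct the numerical solution block by block, using the coupling of Definition~\ref{def:order}. Block $k$ then comes with an exact solution $z^{(k)}$ on $[0,\tau]$, started at $Z_{kn_h}$, and with the error
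$$\Delta_k=\max_{n\le n_h}|Z_{kn_h+n}-z^{(k)}_{nh}| .$$
Concatenate the driving Brownian motions into one process $B$. For $k\tau\le t<(k+1)\tau$, let $\mathcal F_t$ be generated by all earlier blocks and by $B$ up to time $t$. Then $B$ is an $(\mathcal F_t)$-Brownian motion.

Consider a \emph{stretch} of consecutive steps which starts at the beginning of a block and has duration $T\le2T_*+4$. In its first block, let $\hat z$ be the exact solution. In each later block $k$, apply Lemma~\ref{lem:steer} to $z^{(k)}$ with
$$\delta=z_\tau^{(k-1)}-Z_{kn_h}.$$
This vector is $\mathcal F_{k\tau}$-measurable, and $|\delta|\le\Delta_{k-1}$. The pieces join continuously into a solution $\hat z$ of \eqref{forced}. In block $k$,
$$|u_t|\le C\Delta_{k-1},\qquad|\hat z_{nh}-Z_n|\le C(\Delta_{k-1}+\Delta_k),$$
where $\Delta_{k-1}$ is replaced by $0$ in the first block.

\emph{Step 2. The error on one stretch.} By \eqref{order}, \eqref{mom} and Lemma~\ref{lem:moment},
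$$\|\Delta_k\|_q\le\Lambda^Ch^p,\qquad\big\|\sup\nolimits_{t\le\tau}|z_t^{(k)}|\big\|_q\le\Lambda^C .$$
A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Hence there are $\varepsilon=\Lambda^Ch^p$ and $R=\Lambda^C\ge D$ such that, throughout the stretch,
$$|u_t|\le\varepsilon,\qquad|\hat z_t|<R,\qquad|\hat z_{nh}-Z_n|\le\varepsilon,$$
except on an event of probability at most $CT_*e^{-q}$. This probability is at most $h^{2p}$ when $C_1$ is large.

Apply Theorem~\ref{thm:force} to the solution of \eqref{forced} with the force $u_t\one_{\{|u_t|\le\varepsilon\}}$. Outside the exceptional event, this solution equals $\hat z$. Since $f$ is $1$-Lipschitz and $\log(R/\lambda_1)\le\Lambda^C$, the average of $\bar f(Z_n)$ over the stretch has second moment at most
\begin{equation}\label{stretch}
\Lambda^C\Big(\frac{K^2}{\lambda_K}h^{2p}+\frac1{\lambda_1T}\Big).
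\end{equation}

\emph{Step 3. Long runs.} If $Nh\le2T_*+4$, then \eqref{stretch} is the claim. Otherwise, split the run into stretches with durations in $[T_*,2T_*+4]$. For each of them, $1/(\lambda_1T)\le h^{2p}$. Jensen's inequality then gives \eqref{main}.

For an arbitrary initial state, Lemma~\ref{lem:moment} gives the bound in \eqref{mom} for all large $k$. So $\limsup_{N\to\infty}\E[e^2(N,h)]\le\Lambda^aK^2h^{2p}/\lambda_K$ for every initial state. If $Z_0\sim\pi_h$, then $\E[e(N,h)]=\pi_h(f)-\pi(f)$ for all $N$. Since $|e(N,h)|\le2$, Fatou's lemma gives \eqref{bias}.
\end{proof}

\section{Analysis of statistical error with stochastic gradients}\label{sec:6}

The integrators SG-EM and SG-UBU are obtained by replacing $\nabla U$ with $b(\cdot,\omega_n)$ in step $n$, where the $\omega_n$ are independent. Under the usual synchronous coupling, their error is of order $h^{1/2}$. Definition~\ref{def:order} allows other couplings, and we use this freedom to hide the gradient noise in the thermal noise, as in \cite{PW}.

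\begin{lemma}\label{lem:conv}
Let $\chi$ be a centered random vector with finite moments, and let $\xi$ be an independent standard Gaussian vector. On an extended probability space, $\xi+\chi=\xi'+r$, where $\xi'$ is standard Gaussian, $\E r=0$, and
$$\|r\|_q\le\min\{\|\chi\|_q,\ Cq\|\chi\|_{2q}^2\},\qquad q\ge2 .$$
\end{lemma}
\begin{proof}
Write $\xi=\beta_1$ for a Brownian motion $\beta$ independent of $\chi$. Put $y_t=t\chi+\beta_t$ and $m_t=\E[\chi\mid y_s,\,s\le t]$. By the filtering equations \cite[Chapter 8]{LS}, $\beta'_t=y_t-\int_0^tm_s\d s$ is a Brownian motion, and
$$m_0=0,\qquad\d m_t=\operatorname{Cov}(\chi\mid y_s,\,s\le t)\,\d\beta'_t .$$
Take $\xi'=\beta_1'$ and $r=\int_0^1m_t\d t$. Jensen's inequality gives the first bound. The Frobenius norm of the conditional covariance is at most $\E[|\chi|^2\mid y_s,\,s\le t]$. So the Burkholder--Davis--Gundy inequality gives the second bound.
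\end{proof}

\begin{theorem}\label{thm:SG}
Assume \textbf{A1}, \textbf{A2}, \textbf{A3}. Then SG-EM and SG-UBU have strong order $1$, with $a_0$ depending only on $\gamma$. Hence they satisfy \eqref{main} and \eqref{bias} with $p=1$.
\end{theorem}

\begin{proof}
Let $Y_n$ be the point at which the gradient is evaluated, and let $\theta_n=b(Y_n,\omega_n)-\nabla U(Y_n)$. In both schemes, the thermal noise added after this evaluation has the form $S_h\xi_n$, with $\xi_n$ standard Gaussian and $\|S_h\|\le C\sqrt h$. We claim that the contribution of $\theta_n$ to the next state has the form $S_h\chi_n$, where $\chi_n$ is linear in $\theta_n$ and
$$|\chi_n|\le C\sqrt h\,|\theta_n| .$$
For SG-EM, take $\chi_n=-\sqrt{h/(2\gamma)}\,\theta_n$. For SG-UBU, the covariance $S_hS_h^{\mathrm T}$ of the last half step is comparable to $\operatorname{diag}(h^3I_d,hI_d)$. The contribution of $\theta_n$ is $\mathcal O(h^2|\theta_n|)$ in position and $\mathcal O(h|\theta_n|)$ in velocity. This proves the claim.

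Apply Lemma~\ref{lem:conv} conditionally on everything that precedes the gradient evaluation, and write $\xi_n+\chi_n=\xi'_n+r_n$. The $\xi_n'$ are fresh standard Gaussian vectors, and the $r_n$ are martingale differences. Let $Z'_n$ be the deterministic gradient scheme with the same initial state and the same Gaussian inputs, except that $\xi_n$ is replaced by $\xi'_n$. Then
$$Z_{n+1}-Z'_{n+1}=Z_n-Z_n'+\mathcal O(h|Z_n-Z_n'|)+S_hr_n .$$
Gronwall's and Burkholder's inequalities give
$$\Big\|\max_{n\le n_h}|Z_n-Z'_n|\Big\|_q\le Cq\max_{n<n_h}\|r_n\|_q .$$
Put $M_q=qD+\|\max_{n\le n_h}|Z_n|\|_q$, so that $\|1+|Y_n|\|_q\le CM_q$. By \textbf{A3} and Lemma~\ref{lem:conv},
$$\|r_n\|_q\le(qD)^C\min\{h^{1/2}M_q,\ hM_{2q}^2\}.$$
By Lemmas~\ref{lem:order} and \ref{lem:moment}, $\|\max_n|Z'_n|\|_q\le(qD)^C(1+|z|)$. Hence $M_q\le(qD)^C(1+|z|+h^{1/2}M_q)$. For $h\le(qD)^{-a_0}$ with $a_0$ large, we conclude that $M_q$ and $M_{2q}$ are at most $(qD)^C(1+|z|)$.

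Thus $Z_n-Z_n'$ obeys \eqref{order} with $p=1$. Coupling $Z'_n$ to the exact solution by Lemma~\ref{lem:order} completes the proof.
\end{proof}

\section{Examples and sharpness}\label{sec:7}

In the two corollaries, $f$ satisfies \textbf{A2}, and $\pi_h$ is an invariant probability measure of an integrator of strong order $p$. The potentials are written in units for which $\|\nabla^2U\|\le1$.

\begin{corollary}[Gaussian mixtures]\label{cor:mix}
Let $r\ge1$, let $c_1,\dots,c_K\in\R^d$ satisfy $|c_j|\le r$, and let
\begin{equation}\label{mix}
U(x)=-\log\sum_{j=1}^Kw_j\exp\Big(-\frac12\Big|\frac xr-c_j\Big|^2\Big)
\end{equation}
with arbitrary positive weights $w_j$. Then
$$|\pi_h(f)-\pi(f)|\le K\big(d+r+\log\tfrac1h\big)^Ch^p .$$
\end{corollary}
\begin{proof}
Let $c$ denote a random center drawn from the posterior law given $x$. Then $\nabla U=(x/r-\E c)/r$ and $\nabla^2U=(I_d-\operatorname{Cov}c)/r^2$. The third derivative is, up to sign, the third central moment of $c/r$. So \textbf{A1} holds with $D=\max\{d,2r^2,8\}$.

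Any $(K+1)$-dimensional space contains a nonzero function with mean zero under each of the $K$ components. Applying the Gaussian Poincar\'e inequality to each component gives $\lambda_K\ge r^{-2}$; this observation also appears in \cite{KLV}. Now use \eqref{bias}.
\end{proof}

By contrast, the relaxation time of two equally weighted components with $c_1=-c_2$ and $|c_1|=r$ grows exponentially in $r^2$.

\begin{corollary}[Low temperature]
Let $W$ be a smooth Morse function with $\|\nabla^2W\|\le1$ and bounded third derivative. Suppose that $x\cdot\nabla W\ge m|x|^2-m'$ for some $m,m'>0$. Let $U(x)=\beta W(x/\sqrt\beta)$. For all large $\beta$,
$$|\pi_h(f)-\pi(f)|\le C_W\big(\beta+\log\tfrac1h\big)^Ch^p ,$$
where $C_W$ depends on $W$ but not on $\beta$ or $h$.
\end{corollary}
\begin{proof}
\textbf{A1} holds with $D=C_W\beta$. The operator $-\Delta+\nabla U\cdot\nabla$ is unitarily equivalent to $\beta^{-1}(-\Delta+\frac14\beta^2|\nabla W|^2-\frac12\beta\Delta W)$. As $\beta\to\infty$, each of its eigenvalues converges to the corresponding eigenvalue of the direct sum of the harmonic approximations at the critical points \cite[Theorem 11.1]{CFKS}. The kernel of this direct sum has dimension $K$, the number of local minima of $W$. So $\lambda_K$ is bounded below for large $\beta$, and \eqref{bias} applies.
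\end{proof}

Finally, we show that small errors do add up along a long chain of slow modes. In high dimension, an exponentially long chain fits inside a small ball.

\begin{theorem}\label{thm:sharp}
Fix $p\ge1$ and $\gamma>0$. For infinitely many $K$, there exist
\begin{itemize}
\item a potential satisfying \textbf{A1} with $D\le C\log K$, $\lambda_K\ge1/D$ and $\lambda_1\ge c/(K^2D)$,
\item a test function satisfying \textbf{A2} and an initial state with $|Z_0|\le D$,
\item an integrator of strong order $p$, with $a_0$ independent of $K$,
\end{itemize}
such that $\E[e^2(N,h)]\ge1/1600$ for some $h$ with $1/K\le h^p\le D/K$ and $N=\lceil K^3/h\rceil$.
\end{theorem}

Here $\Lambda=\mathcal O(\log K)$, and the second term of \eqref{main} tends to zero. So $K^2$ cannot be replaced by $K^{2-\eta}$ in \eqref{main}, whatever the value of $a$.

\begin{proof}
Let $d$ be large, $K=\lfloor e^{d/1000}\rfloor$ and $r=\sqrt{2d}$. Draw independent vectors $g_i\sim\mathcal N(0,I_d/d)$, and set $c_j=g_j+\dots+g_{j+d-1}$. A $\chi^2_d$ variable lies outside $[d/2,2d]$ with probability at most $2e^{-0.09d}$. By a union bound, there is a realization with
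$$|c_j|\le r,\qquad|c_{j+1}-c_j|\le2,\qquad|c_i-c_j|^2\ge d\ \text{ whenever }|i-j|\ge d,$$
for all indices in $\{1,\dots,K\}$. Let $U$ be the mixture \eqref{mix} with equal weights, and denote its components by $\mu_j$. Take $D=Cd$ with $C$ large. The proof of Corollary~\ref{cor:mix} gives \textbf{A1} and $\lambda_K\ge1/D$.

The $\chi^2$-divergence of $\mu_{j+1}$ from $\mu_j$ is at most $e^4$. Hence $(\mu_{j+1}(g)-\mu_j(g))^2\le e^4r^2\mu_j(|\nabla g|^2)$. Summing along the chain gives $\operatorname{Var}_\mu g\le r^2(1+e^4K^2)\mu(|\nabla g|^2)$, which is the bound on $\lambda_1$.

Given $X\sim\mu$, let $I,I'$ be independent draws of the component label from its posterior law. Define
$$f(x)=\E[I/K\mid X=x],\qquad s(x)=\mathbb P(|I-I'|\ge d\mid X=x).$$
Since $\nabla f=r^{-1}\operatorname{Cov}(I/K,c_I\mid X=x)$, we have $|\nabla f|\le\min\{1,d/K+s(x)\}$. In particular, \textbf{A2} holds. Furthermore,
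$$\mathbb P(I=i,I'=j)\le\frac1K\int\min\{\mu_i,\mu_j\}\le\frac1Ke^{-|c_i-c_j|^2/8},$$
so $\mu(s)\le Ke^{-d/8}\le K^{-100}$. It follows that
$$\mu\big(|\nabla f|>2d/K\big)\le K^{-99},\qquad\operatorname{Var}_\mu f=\tfrac1{12}-o(1).$$

Let $\tilde\pi\propto(1+f)\pi$. Then $\tilde\pi\le2\pi$, and for large $d$,
$$\tilde\pi(f)-\pi(f)=\frac{\operatorname{Var}_\mu f}{1+\mu(f)}\ge\frac1{25}.$$
The measure $\tilde\pi$ is invariant for \eqref{ULD} with the additional force $F=\nabla\log(1+f)$. Let $F_h$ be the projection of $F$ onto the centered ball of radius $h^p$. Define the integrator as the exact time-$h$ transition of \eqref{ULD} with the additional force $F_h$. By Gronwall's inequality, its error over a block is at most $Ch^p$, so it has strong order $p$.

Take $h^p=2d/K$, and start both forced processes from $\tilde\pi$. By Girsanov's theorem and stationarity of the first process, the relative entropy of their laws on $[0,Nh]$ is
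$$\frac{Nh}{4\gamma}\,\tilde\pi(|F-F_h|^2)\le CK^{-96}.$$
Hence $\E[e(N,h)]\ge\frac1{25}-o(1)$. Also $|e(N,h)|\le1$, and $\tilde\pi(|z|>D)\le\frac1{100}$ when $D/d$ is a large enough constant. So some initial state with $|Z_0|\le D$ has $\E[e(N,h)]\ge\frac1{40}$.
\end{proof}

\section{Conclusion}

For smooth dissipative potentials and bounded Lipschitz test functions, we have bounded the bias of an integrator of strong order $p$ by $Kh^p/\sqrt{\lambda_K}$, up to a polynomial in $D$ and $\log\frac1h$. The relaxation time appears only in the term that decays with the length of the run. When the number of slow modes is moderate, high barriers thus require a long run, but only a polynomially small time step.

Two questions remain. The first is the best power of $D$. The second is whether particular schemes, such as UBU, have enough structure to improve on the factor $K$ that the class as a whole requires.

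\section*{Appendix~~Additional proofs for Sections~\ref{sec:2} and \ref{sec:3}}

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
We use \cite[Theorem 1.4]{BBCG}. It states that if $w\ge1$ and $\Delta w-\nabla U\cdot\nabla w\le-w+b_0\one_{\mathcal B}$ for a ball $\mathcal B$, then the Poincar\'e constant of $\mu$ is at most $1+b_0\kappa$. Here $\kappa$ is the Poincar\'e constant of $\mu$ restricted to $\mathcal B$.

For $w=e^{|x|^2/(4D)}$, \textbf{A1} gives
$$\Delta w-\nabla U\cdot\nabla w\le\Big(1-\frac{|x|^2}{4D^2}\Big)w .$$
So we may take $\mathcal B=\{|x|^2\le8D^2\}$ and $b_0=2e^{2D}$. The oscillation of $U$ on $\mathcal B$ is at most $CD^2$. Comparison with the uniform measure on $\mathcal B$ gives $\kappa\le CD^2e^{CD^2}$, and hence $\lambda_1\ge e^{-CD^2}$.

For $g\in H^1(\pi)$, let $g_0(x)$ be its average over $v$. Jensen's inequality and the Gaussian Poincar\'e inequality give
$$\pi(|\nabla g|^2)\ge\mu(|\nabla g_0|^2)+\|g-g_0\|_\pi^2 .$$
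Suppose that $\pi(|\nabla g|^2)<\lambda_K\|g\|_\pi^2$ for all nonzero $g$ in a space of dimension $K+1$. Since $\lambda_K\le1$, it follows that $\mu(|\nabla g_0|^2)<\lambda_K\mu(g_0^2)$. In particular, $g\mapsto g_0$ is injective on this space. This contradicts \eqref{lambda}. The Poincar\'e inequality follows by taking the span of $1$ and a centered function.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The bound on $\sup_{t\le2}|z_t|$ follows from $|\nabla U(x)|\le D+|x|$, Gronwall's inequality and $\|\sup_{t\le2}|B_t|\|_q\le CqD$. For the other bounds, we use the Lyapunov function of \cite{MSH},
$$\mathcal H=U-\min U+\frac{|v|^2}2+\frac\gamma2x\cdot v+\frac{\gamma^2}4|x|^2+D^2 .$$
By \textbf{A1}, every minimizer of $U$ has norm at most $D$. Hence $\mathcal H$ is comparable to $D^2+|z|^2$, and $\sqrt{\mathcal H}$ is $C$-Lipschitz. Moreover,
$$\mathcal L\mathcal H=-\frac\gamma2|v|^2-\frac\gamma2x\cdot\nabla U+\gamma d\le-\frac cD\mathcal H+CD .$$
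Since $|\nabla_v\mathcal H|^2\le C\mathcal H$, for $m=q/2$ we obtain
$$\mathcal L\mathcal H^m\le m\mathcal H^{m-1}\Big(-\frac cD\mathcal H+C(D+m)\Big).$$
H\"older's inequality then gives $\|\mathcal H(z_t)\|_m\le e^{-ct/D}\mathcal H(z)+CD(D+m)$. Integrating the generator inequality against $\pi$, which has Gaussian tails, gives $\pi(\mathcal H^m)^{1/m}\le CD(D+m)$ in the same way.

By the first bound in \eqref{order}, the numerical solution started at $z$ satisfies
$$\big\|\sqrt{\mathcal H}(Z_{n_h})\big\|_q\le\big(e^{-c/D}+C(qD)^{a_0}h^{1/2}\big)\sqrt{\mathcal H}(z)+CqD .$$
For $h\le(qD)^{-C}$, the bracket is at most $1-c/D$, with a smaller $c$. Iterating over the blocks proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Drive the numerical and exact solutions by the same Brownian motion.

For EM, let $F(z)=(v,-\nabla U(x)-\gamma v)$, which is $C$-Lipschitz. By Gronwall's inequality, the error is at most $C$ times the maximum over $n$ of
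$$\Big|\int_0^{nh}F(z_s)\d s-h\sum_{j<n}F(z_{jh})\Big|=\Big|\int_0^{nh}\big(h\lceil s/h\rceil-s\big)\,\d F(z_s)\Big| .$$
The It\^o process $F(z_s)$ has drift bounded by $C(D+|z_s|)$ and a constant diffusion coefficient. Lemma~\ref{lem:moment} and the Burkholder--Davis--Gundy inequality give the bound $Ch(|z|+qD)$ in $L^q$.

For UBU, let $z^0_t=(x^0_t,v^0_t)$ be the solution with $U=0$. Put $k(t)=(k_1(t),k_2(t))=\big(\frac{1-e^{-\gamma t}}\gamma,e^{-\gamma t}\big)$ and $s_j=(j+\frac12)h$. Then
\begin{align*}
z_t&=z_t^0-\int_0^tk(t-s)\otimes\nabla U(x_s)\,\d s,\\
Z_n&=z^0_{nh}-h\sum_{j<n}k(nh-s_j)\otimes\nabla U(Y_j),\\
Y_n&=x^0_{s_n}-h\sum_{j<n}k_1(s_n-s_j)\nabla U(Y_j).
\end{align*}
The components of $k(t-s)$ are combinations of $1$ and $e^{\gamma s}$ with bounded coefficients. Also, the integral of $k_1(s_n-s)$ over $[nh,s_n]$ is $\mathcal O(h^2)$. Apply Gronwall's inequality to $|Y_n-x_{s_n}|$, and substitute the result into the formula for $Z_n$. This gives
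$$\max_{n\le n_h}|Z_n-z_{nh}|\le Ch^2\sup_{s\le2}|\nabla U(x_s)|+C\max_g\max_{n\le n_h}\Big|\int_0^{nh}g(s)\d s-h\sum_{j<n}g(s_j)\Big|,$$
where $g$ ranges over the two functions $\nabla U(x_s)$ and $e^{\gamma s}\nabla U(x_s)$.

The midpoint error on the right is at most $h\int_0^2|g'|\,\d s$. By Lemma~\ref{lem:moment}, this gives the first bound in \eqref{order}. The midpoint error also equals
$$\frac12\int_0^{nh}\operatorname{dist}(s,h\mathbb Z)^2\,\d g'(s).$$
The derivative of $\nabla U(x_s)$ is $\nabla^2U(x_s)v_s$, and
$$\d\big(\nabla^2U(x_s)v_s\big)=\big(\nabla^3U[v_s,v_s]-\nabla^2U\,(\nabla U+\gamma v_s)\big)\d s+\sqrt{2\gamma}\,\nabla^2U\,\d B_s .$$
Therefore \textbf{A1}, Lemma~\ref{lem:moment} and the Burkholder--Davis--Gundy inequality bound the maximal midpoint error by $(qD)^Ch^2(1+|z|)^2$ in $L^q$. This is the second bound in \eqref{order} with $p=2$.
\end{proof}

\end{document}
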